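# FAST RATES IN POLYNOMIAL TIME FOR ADDITIVE QUANTILE REGRESSION WITH A FEW LINEARLY INDEPENDENT COMPONENTS, UNDER EVERY GAUSSIAN COPULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for tractable estimators in sparse additive quantile regression (SAQR) rest on incoherence conditions on the covariates. We show that for Gaussian copula designs these can be replaced by linear independence of the component functions. Fix $s$ bounded components of Sobolev smoothness $h\ge2$ on the normal-score scale that are linearly independent modulo constants, under all reflections of their arguments. We construct an estimator whose excess risk is $O\{(\log n)^{s+20}(n^{-2h/(2h+1)}+n^{-1}\log d)\}$, uniformly over all correlation matrices, continuous marginals and supports. Its running time is polynomial in $n$ and $d$, with a degree that does not depend on $s$. The errors need only a bounded conditional density that is bounded below near zero. A nonasymptotic version allows $s$ up to $\log n$ under a quantitative form of independence. If $k$ components must be deleted to reach independence, the same rate costs a further factor $(d+1)^k$ in time. Removing this factor, even for multiples of one nonlinear function, would beat the slow rate of the Lasso in sparse linear regression with arbitrary Gaussian covariance.

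*Keywords and phrases:* quantile regression, additive models, restricted eigenvalue, Gaussian copula, reproducing kernel Hilbert space, computational complexity.

## 1. Introduction

Sparse additive models describe a response through univariate functions of $s$ covariates chosen from a much larger number $d$. Their quantile versions also accommodate heteroscedastic and heavy-tailed errors. In many applications, gene expression among them, the covariates are strongly dependent. Some are nearly copies of others, and many are nearly linear combinations of a few others.

Lv, Lin, Lian and Huang [16] analyzed a doubly penalized estimator for SAQR in a reproducing kernel Hilbert space (RKHS). Write $r_n=n^{-2h/(2h+1)}+n^{-1}\log d$ for components of smoothness $h$. Up to logarithms, they bound the excess risk by $s\sqrt{r_n}$ with no condition on the dependence among covariates. Under incoherence and self-calibration conditions they obtain $sr_n$. Conditions of restricted eigenvalue type also underlie the fast rates in [11, 13, 19, 21]. For Gaussian copulas, such conditions follow from a lower bound on the eigenvalues of the correlation matrix [9].

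Without incoherence, the best general guarantee we know for a polynomial-time method is $s\sqrt{\log d/n}$, which follows from the Rademacher bound in [5]. The obstacle appears to be computational, since mixing over all supports attains fast rates in mean regression [20]. For sparse linear regression, no general method is known that avoids both the slow rate and a search over $d^{\Omega(s)}$ supports. Evidence of hardness is given in [2, 24]. Positive results require structure in the covariance [12] or a random support [4]. Since additive models contain linear ones, one might expect the same obstacle throughout.

In this paper we show that, for Gaussian copulas and small $s$, the obstacle is confined to linearly dependent components. For fixed smooth components that are linearly independent in the sense of the abstract, a polynomial-time estimator attains $r_n$ up to logarithms under **every** correlation matrix. The matrix may be singular, and it may be chosen with knowledge of the support and the components. Neither the support nor the components are assumed random. More generally, exhaustive search is needed only over as many covariates as must be deleted to make the components independent. Linear regression is the extreme case, because all of its components are proportional.

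The method has two ingredients. First, the gradients of a preliminary fit with error $\varepsilon$ determine an $s$-dimensional space of linear combinations of the covariates. Every active covariate lies within $O(\varepsilon)$ of this space, however collinear the covariates are. Second, we refit with two penalties. The part of the model outside the space is estimated at a slow rate, which is now multiplied by $\varepsilon$. The part inside is a sum of $s$ ridge functions, so its Fourier transform is concentrated near $s$ lines. For that part, Plancherel's identity takes the place of the restricted eigenvalue condition. After $O(\log\log n)$ rounds the fast rate is reached.

Several of these ideas have precedents. Iterating between a fit and its gradient space is the structural adaptation of [10]. The gain from linear independence, and the device of guessing part of the support when it fails, are familiar in sparse recovery from multiple measurement vectors [7, 14]. Here the gradients of a single regression function supply those vectors. The Fourier concentration of ridge functions is classical; see [3]. Our contribution is to combine these into a guarantee that is uniform over correlation matrices.

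The result is specific to Gaussian copulas and $h\ge2$, and it is nearly optimal only for $s=o(\log n)$. We have not optimized constants or logarithmic factors, and we report no numerical study.

Section 2 gives the model and assumptions. Section 3 defines the estimator and states the results. Section 4 contains the proofs.

## 2. Model and Assumptions

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Write $\ell=\log n$, and let $\Phi$ be the standard normal distribution function. We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_2$ for the $L^2$ norm under the law of a new observation.

ASSUMPTION 1. **(Copula Assumption)** *The marginal distribution functions $F_j$ of $x$ are continuous, and the normal scores $z_j=\Phi^{-1}(F_j(x_j))$ satisfy $z\sim N(0,\Sigma)$.*

The marginals and the correlation matrix $\Sigma$ are unknown and otherwise arbitrary. The model is

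$$y=f^*(z)+\epsilon,\qquad f^*(z)=\mu^*+\sum_{j\in S}f_j^*(z_j),\qquad \mathbb P(\epsilon\le0\mid x)=\tau. \tag{2.1}$$

We write $q^*(x)=f^*(z)$ for the conditional quantile.

ASSUMPTION 2. **(Density Assumption)** *Given $x$, the error has a density that is at most $\bar p$ everywhere and at least $\underline p>0$ on $[-1,1]$.*

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\underline p$ and $\bar p$.

Fix an integer $h\ge2$. Let $\mathcal H=W^h(\mathbb R)$ be the RKHS of real functions

$$\phi(t)=\int e^{i\omega t}\check\phi(\omega)\,d\omega,\qquad \|\phi\|_K^2=2\pi\int|\check\phi(\omega)|^2(1+\omega^2)^h\,d\omega<\infty .$$

By the Cauchy–Schwarz inequality,

$$\int\sqrt{1+\omega^2}\,|\check\phi|\le\|\phi\|_K,\qquad \int_{|\omega|>m}|\check\phi|\le m^{1/2-h}\|\phi\|_K. \tag{2.2}$$

In particular, $\|\phi\|_\infty$ and $\|\phi'\|_\infty$ are at most $\|\phi\|_K$, and the kernel satisfies $\|K_t-K_{t'}\|_K\le|t-t'|$. For $R\ge1$, let

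$$\mathcal F=\Big\{g=\mu+\sum_{j=1}^dg_j:\ |\mu|+\sum_{j=1}^d\|g_j\|_K\le R\Big\}.$$

ASSUMPTION 3. **(Sparsity Assumption)** *$f^*\in\mathcal F$ and $|S|\le s$, where $1\le s\le\log n$.*

The next assumption replaces incoherence.

ASSUMPTION 4. **(Gradient Assumption)** *For some $0\le k\le s$ and $\delta\in(0,1]$, there is a set $J^*\subseteq S$ with $|J^*|\le k$ such that*

$$\Big\|\sum_{j\in S\setminus J^*}v_j\,(f_j^*)'(z_j)\Big\|_2\ge\delta|v|\quad\text{for all }v\in\mathbb R^{S\setminus J^*}.$$

The main case is $k=0$. The assumption does not involve the inactive covariates. Section 3.2 removes its dependence on the design altogether.

Let $\rho_\tau(t)=t(\tau-1\{t\le0\})$. The excess risk of a bounded predictor $q$ is $\mathcal E(q)=\mathbb E[\rho_\tau(y-q(x))-\rho_\tau(\epsilon)]$. This requires no moments and is at most $\|q-q^*\|_\infty$. Its conditional value is $\int_0^{q(x)-q^*(x)}\{\mathbb P(\epsilon\le t\mid x)-\tau\}\,dt$. Hence

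$$\mathcal E(q)\le C\|q-q^*\|_2^2,\qquad\text{and}\qquad \|q-q^*\|_2^2\le CR\,\mathcal E(q)\ \text{ if }\|q\|_\infty\le R. \tag{2.3}$$

No further calibration condition is used.

## 3. Iterated Two-Fold Penalization and Main Results

The estimator takes $s,k,h,R,\delta$ as inputs. Set

$$V=\Big(\frac{2e\ell}{s}\Big)^{s/2},\qquad \gamma_n^2=V^2n^{-\frac{2h}{2h+1}}+\frac{\log(dn)}n,$$

$$\lambda_1=\ell^5\gamma_n,\quad \lambda_2=\ell^3\sqrt{V/n},\quad \eta=\ell^2\gamma_n,\quad \pi_0=\frac{\ell\log(dn)}n,\quad \beta=\frac{\delta}{2R}.$$

If $R^2\lambda_1>\delta^2$, or if $n$ is below a sufficiently large absolute constant, return $\hat q=0$. Otherwise let $r_*=\lceil\log_2\ell\rceil$, and split the sample into $3r_*+2$ blocks of size $N=\lfloor n/(3r_*+2)\rfloor$.

The first block gives empirical marginals $\hat F_j$. Define the estimated score $\tilde z_j$ by clipping $\hat F_j(x_j)$ to $[\pi_0,1-\pi_0]$ and applying $\Phi^{-1}$, as in [15]. Note that $|\tilde z_j|\le\sqrt{2\ell}$. Each $g\in\mathcal F$ defines a predictor $\tilde g(x)=g(\tilde z)$.

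With $\xi\sim N(0,1)$, define a smoothed gradient by

$$T_\beta\psi(t)=\mathbb E\,\psi\big(\sqrt{1-\beta^2}\,t+\beta\xi\big),\qquad Dg(z)=\big(T_\beta g_j'(z_j)\big)_{j\le d}.$$

For each $J\subseteq\{1,\dots,d\}$ with $|J|\le k$, start from $g=0$ and perform $r_*$ rounds of the following steps. Each step of each round uses a new block.

**Step 1 (gradients).** Form the $d\times N$ matrix $Y$ with columns $N^{-1/2}Dg(\tilde z_i)$.

**Step 2 (coordinates).** Form the $N\times d$ matrix $A$ with rows $N^{-1/2}\tilde z_i^\top$, and call its columns $a_j$. Among $N\times s$ matrices $Q$ with orthonormal columns whose range contains $\{a_j:j\in J\}$, choose one minimizing $\|(I-QQ^\top)AY\|_F$. This is a singular value decomposition. Put

$$b_j=Q^\top a_j\in\mathbb R^s,\qquad \sigma_j=|a_j-Qb_j|+\eta. \tag{3.1}$$

**Step 3 (fit).** Let $\kappa$ be the $N(0,I_s/2)$ density, and define

$$\Theta_g(\nu)=\mu\,\kappa(\nu)+\sum_j\int\check g_j(\omega)\,\kappa(\nu-\omega b_j)\,d\omega,\qquad\nu\in\mathbb R^s,$$

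$$\Omega_1(g)=\sum_j\sigma_j\|g_j\|_K,\qquad \Omega_2(g)=\int_{\mathbb R^s}|\Theta_g(\nu)|\,d\nu .$$

Replace $g$ by a solution, with expected optimization error at most $1/n$, of the convex program

$$\min_{g\in\mathcal F}\ \frac1N\sum_i\rho_\tau\big(y_i-g(\tilde z_i)\big)+\lambda_1\Omega_1(g)+\lambda_2\Omega_2(g). \tag{3.2}$$

This produces one predictor for each $J$. Let $\hat q$ be the one with the smallest empirical loss on the last block.

*Remark 1.* The penalty $\Omega_1$ is small for covariates near the estimated gradient space. The penalty $\Omega_2$ is not a sum over covariates. It adds the spectra of nearly identical covariates before taking absolute values, so it does not try to distinguish them.

### 3.1. A Fast Oracle Inequality

Running times refer to randomized algorithms in real arithmetic, with elementary functions and $\Phi^{\pm1}$ available and with $h$ fixed.

THEOREM 1. *Under Assumptions 1–4,*

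$$\mathbb E\,\mathcal E(\hat q)\le\frac{CR^5(\log n)^{10}}{\delta^4}\left\{\Big(\frac{2e\log n}{s}\Big)^{s}n^{-\frac{2h}{2h+1}}+\frac{\log(dn)}n\right\}.$$

*The same bound with $R^6$ in place of $R^5$ holds for $\mathbb E\|\hat q-q^*\|_2^2$. The estimator is computable in time $(d+1)^k\,\mathrm{poly}(n,d)$, where the polynomial does not depend on $s$ or $k$.*

Suppose $s=o(\log n)$ and that $R$ and $1/\delta$ are $n^{o(1)}$. The bound is then $n^{o(1)}r_n$. No eigenvalue of $\Sigma$ appears in it.

*Remark 2.* Both terms of $r_n$ are needed in squared $L^2$ loss, already for $s=1$, $k=0$ and normal errors. The class contains a Sobolev ball around a nonzero $\phi$, so the usual lower bound $n^{-2h/(2h+1)}$ applies [23]. For the second term, let all correlations equal $\rho=1-c\log d/n$, with $\log d\le n$. Then $\|\phi(z_j)-\phi(z_{j'})\|_2^2\asymp1-\rho$, and Fano's inequality gives $\log d/n$.

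### 3.2. A Bound for Every Correlation Matrix

Let $\mathcal B$ be the class of bounded functions $\phi$ with $\phi'\in W^{h-1}(\mathbb R)$. It contains $\mathcal H$. By the chain rule, it also contains $g\circ\Phi$ for every $g\in W^h[0,1]$. It therefore covers Sobolev components of uniform covariates, as in Corollary 1 of [16].

Call $f_1,\dots,f_s\in\mathcal B$ **independent** if the functions

$$1,\ f_1(e_1t),\ \dots,\ f_s(e_st)$$

are linearly independent for every choice of signs $e_j\in\{\pm1\}$. The signs appear because covariates can be negatively correlated.

For an $s\times s$ correlation matrix $\Lambda$, let $\delta(\Lambda)$ be the minimum of $\|\sum_jv_jf_j'(z_j)\|_2$ over $|v|=1$, with $z\sim N(0,\Lambda)$.

THEOREM 2. *Let $f_1,\dots,f_s\in\mathcal B$ be nonconstant.*

*(a) The infimum of $\delta(\Lambda)$ over all correlation matrices is positive if and only if the family is independent.*

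*(b) For every $\rho<1$, the infimum over correlation matrices with off-diagonal entries in $[-\rho,\rho]$ is positive, whether or not the family is independent.*

Together, Theorems 1 and 2 give our main conclusion.

COROLLARY 1. *Fix $s$, $\mu^*$ and nonconstant $f_1,\dots,f_s\in\mathcal B$. Suppose that deleting $k$ of these functions leaves an independent family. Run the estimator with $R=\log n$ and $\delta=1/\log n$. There is $n_1$, depending only on $h$, $\mu^*$ and the functions, such that for $n\ge n_1$,*

$$\mathbb E\,\mathcal E(\hat q)+\mathbb E\|\hat q-q^*\|_2^2\le C(\log n)^{s+20}\Big(n^{-\frac{2h}{2h+1}}+\frac{\log d}n\Big).$$

*This holds for every $d$, every assignment of the functions to $s$ distinct covariates, and every distribution satisfying Assumptions 1–2.*

*If the correlations among the active scores lie in $[-\rho,\rho]$ for a fixed $\rho<1$, the bound holds with $k=0$ for all nonconstant functions in $\mathcal B$. In that case $n_1$ depends also on $\rho$, and the inactive covariates remain unrestricted.*

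*Remark 3.* Uniformity in $\Sigma$ is possible when $s$ grows. Consider the components $\sin(3jt)$, $j\le s\le\ell$. For every $\Sigma$,

$$\mathbb E\cos^2(3jz_j)\ge\tfrac12,\qquad 0\le\mathbb E\cos(3jz_j)\cos(3j'z_{j'})\le e^{-9(j-j')^2/2}.$$

The Gram matrix of these cosines is therefore diagonally dominant. After a smooth cutoff at $3\sqrt\ell$, Assumptions 3–4 hold for large $n$ with $k=0$, $\delta=1$ and $R$ a power of $\ell$.

### 3.3. Linearly Dependent Components

Nonlinearity alone does not remove the difficulty of linear regression. Take $\tau=1/2$ and fix any $\phi$ with $0<\|\phi\|_K\le1$. Let $\mathcal C_k(\phi)$ consist of the models with $x=z\sim N(0,\Sigma)$, standard normal errors, and

$$f^*=\sum_jc_j\phi(z_j),\qquad |\mathrm{supp}(c)|\le k+1,\quad |c|_1\le4,\quad c_1\ge1.$$

For large $n$, they satisfy Assumptions 1–4 with $s=k+1$, $R=4$ and $\delta=\|\phi'(z_1)\|_2$.

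THEOREM 3. *Suppose an estimator satisfies $\|\hat q-q^*\|_2^2\le t_n$ with probability at least $0.9$ throughout $\mathcal C_k(\phi)$. Consider $n$ observations from the linear model*

$$y'=\theta^\top w+N(0,1),\qquad w\sim N(0,\Lambda)\text{ in }\mathbb R^{d-1},$$

*where $\Lambda$ is any correlation matrix, $\theta$ is $k$-sparse and $|\theta|_1\le n^{-1/4}/\log n$. For large $n$, one call to the estimator yields a predictor of $\theta^\top w$ with squared $L^2$ error at most $C_\phi(t_n+1/n)$, with probability at least $0.8$. The reduction uses polynomially many further operations and evaluations of $\hat q$, $\phi$ and $\phi'$.*

For $d$ polynomial in $n$, the slow rate of the Lasso on this linear class is $n^{-3/4+o(1)}$. The rate of Theorem 1 is at most $n^{-4/5+o(1)}$. Replacing $(d+1)^k$ by $d^{o(k)}$ in Theorem 1 would thus beat the slow rate by a polynomial factor, for every Gaussian covariance and support, in time $d^{o(k)}\mathrm{poly}(n,d)$. We know of no such algorithm. Theorem 3 is a reduction, not an unconditional lower bound.

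## 4. Main Proofs

We first show that the coordinates (3.1) describe the covariates in terms of an exactly Gaussian vector in $\mathbb R^s$. We then prove that good coordinates give a good fit, and that a good fit gives good coordinates.

When the estimator returns zero, Theorem 1 follows from $\mathcal E(0)\le R$. So assume that $n$ is large and $R^2\lambda_1\le\delta^2$. We repeatedly use $\lambda_1\le1$, $s\le\ell$ and $n/N=O(\log\ell)$. Write $\mathbb P_N$ for the average over a block, and $|v|_\Sigma=\|v^\top z\|_2\le|v|_1$.

Besides the Bernstein and bounded difference inequalities, we use three standard facts.

**(F1)** The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ [6].

**(F2)** If $v_i\in\mathbb R^p$ are i.i.d., $|v_i|\le R$ and $\mathbb Ev_iv_i^\top\succeq aI$, then $\mathbb P_Nvv^\top\succeq aI/2$ with probability at least $1-pe^{-Na/(8R^2)}$ [22].

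**(F3)** Let $L_g$ be a loss that is 1-Lipschitz in the prediction $g(\tilde z)$, and let $\Psi$ be deterministic. Symmetrization and the contraction inequality with offsets [17] give, with independent Rademacher signs $e_i$,

$$\mathbb E\sup_g\{(\mathbb P-\mathbb P_N)(L_g-L_{f^*})-\Psi(g)\}\le\mathbb E\sup_g\{2\mathbb P_N[e\,(g-f^*)(\tilde z)]-\Psi(g)\}.$$

LEMMA 1. *There is an event of probability at least $1-1/n$, determined by the first block, on which $\|\tilde z_j-z_j\|_2\le\eta/2$ for all $j$. On this event, each other block satisfies $\max_j\mathbb P_N(\tilde z_j-z_j)^2\le\eta^2/4$ with conditional probability at least $1-1/n$.*

PROOF. Put $u=F_j(x_j)$ and $p(u)=\max\{\min(u,1-u),\pi_0\}$. Apply Bernstein's inequality on the grid $\{i/n\}$ of values of $u$, and then use monotonicity. Since $\log(dn)/N=o(\pi_0)$, with probability at least $1-1/n$,

$$|\hat F_j(x_j)-u|\le\tfrac12\sqrt{\pi_0p(u)}\le\tfrac12p(u)$$

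for all $j$ and almost every $x_j$. Clipping is 1-Lipschitz, and $(\Phi^{-1})'(t)\le2/\min(t,1-t)$. With $t_0=\Phi^{-1}(1-\pi_0)$, we obtain

$$(\tilde z_j-z_j)^2\le\Xi_j:=8\pi_0/p(u)+2(|z_j|-t_0)_+^2 .$$

The first term is at most 8 and has mean $O(\pi_0\ell)$. The event $|z_j|>t_0$ has probability $2\pi_0$. Given that event, $|z_j|-t_0$ is stochastically smaller than $|N(0,1)|$. Thus $\mathbb Ee^{\Xi_j/8}\le1+C\pi_0\ell$.

Since $\pi_0\ell\le\eta^2/\ell^2$, it follows that $\mathbb E\Xi_j\le\eta^2/4$. Chernoff's bound gives $\mathbb P(\mathbb P_N\Xi_j>\eta^2/4)\le e^{-N\eta^2/64}\le1/(dn)$. □

We condition on the first block and assume this event from now on. Its complement adds at most $2R/n$ to the expected excess risk. By (2.2) and (2.3), every $g\in\mathcal F$ satisfies

$$\|g(z)-f^*(z)\|_2\le C\sqrt{R\,\mathcal E(\tilde g)}+R\eta,\qquad \mathcal E(\tilde f^*)\le CR^2\eta^2. \tag{4.1}$$

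Call the coordinates $(b_j,\sigma_j)_{j\le d}$ *valid* if all $|b_j|\le2$ and there is $U\sim N(0,I_s)$, jointly Gaussian with a new $z$ on an enlarged probability space, such that

$$\|z_j-b_j^\top U\|_2\le5s\,\sigma_j\quad\text{for all }j. \tag{4.2}$$

The vector $U$ is used only in the analysis.

LEMMA 2. *With probability at least $1-2/n$ over the block of Step 2, the coordinates (3.1) are valid for every $Q$.*

PROOF. Let $a_j^0$ be the column $a_j$ computed from the true scores. Lemma 1 gives $|a_j-a_j^0|\le\eta/2$. Apply (F1) to the span of each set of $s+1$ scores and take a union bound. With probability at least $1-1/n$, every $(s+1)$-sparse $v$ satisfies

$$(1-\eta/2)|v|_\Sigma\le\Big|\sum_jv_ja_j^0\Big|\le(1+\eta/2)|v|_\Sigma. \tag{4.3}$$

On these events, $|b_j|\le2$ and $|a_j^0-Qb_j|\le\sigma_j-\eta/2$.

Among the vectors $b_j/\sigma_j$, choose a basis of their span that has maximal volume, as in [1]. Call its index set $B$, so that $|B|\le s$. By Cramer's rule,

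$$b_j=\sum_{t\in B}c_{jt}b_t,\qquad |c_{jt}|\le\sigma_j/\sigma_t .$$

Hence $|a_j^0-\sum_tc_{jt}a_t^0|\le(s+1)\sigma_j$, and (4.3) gives

$$\Big\|z_j-\sum_{t\in B}c_{jt}z_t\Big\|_2\le2(s+1)\sigma_j. \tag{4.4}$$

By (4.3), the assignment $z_t\mapsto a_t^0$ defines a linear map from $\mathrm{span}(z_t:t\in B)\subset L^2$ into $\mathbb R^N$. Its singular values are within $\eta/2$ of one. The isometry $O$ in its polar decomposition therefore satisfies $|Oz_t-a_t^0|\le\eta/2$.

Take an orthonormal basis $(\xi_i)$ of this span. Let $G$ be $\sum_i\xi_i\cdot(O\xi_i)$ plus an independent standard Gaussian vector in the orthogonal complement of the range of $O$. Then $G\sim N(0,I_N)$ and $\langle Oz_t,G\rangle=z_t$. Put $U=Q^\top G$. For $t\in B$,

$$\|z_t-b_t^\top U\|_2=|Oz_t-Qb_t|\le\sigma_t .$$

Together with (4.4), this gives $\|z_j-b_j^\top U\|_2\le(3s+2)\sigma_j\le5s\sigma_j$. □

### 4.1. An Oracle Inequality for Given Coordinates

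PROPOSITION 1. *Under Assumptions 1–3, given valid coordinates, the output $\hat g$ of Step 3 satisfies*

$$\mathbb E\,\mathcal E(\tilde{\hat g})\le4R\lambda_1\max_{j\in S}\sigma_j+CR^2\lambda_1^2 .$$

PROOF. For an additive $g$, put $\bar g(u)=\mu+\sum_jg_j(b_j^\top u)$. The characteristic function of $\kappa$ is $e^{-|u|^2/4}$. This and Plancherel's identity give

$$\bar g(u)=e^{|u|^2/4}\int e^{i\nu^\top u}\Theta_g(\nu)\,d\nu,\qquad \int|\Theta_g|^2=(2\pi)^{-s/2}\|\bar g(U)\|_2^2. \tag{4.5}$$

We also have

$$\mathbb P(|U|^2>2\ell)\le V/n,\qquad \frac{\ell^{p/2}}{\Gamma(p/2+1)}\le V\quad(0\le p\le s). \tag{4.6}$$

The first inequality is the Chernoff bound for $\chi^2_s$. The second follows from $\Gamma(t+1)\ge(t/e)^t$ and the monotonicity of $(2e\ell/p)^{p/2}$ for $p\le2\ell$.

*The empirical process.* Write $\Delta=g-f^*$ and $L_g=\rho_\tau(y-g(\tilde z))$. Define

$$W=\sup_{g\in\mathcal F}\Big\{(\mathbb P-\mathbb P_N)(L_g-L_{f^*})-\tfrac12\lambda_1\Omega_1(\Delta)-\lambda_2\Omega_2(\Delta)\Big\}.$$

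We claim that

$$\mathbb EW\le CRV/n. \tag{4.7}$$

Attach a copy of $U$ to each observation in the block, and decompose

$$\Delta(\tilde z)=\sum_j\{\Delta_j(\tilde z_j)-\Delta_j(b_j^\top U)\}+\bar\Delta(U)1_{|U|^2\le2\ell}+\bar\Delta(U)1_{|U|^2>2\ell}. \tag{4.8}$$

By (F3), it suffices to bound the Rademacher average of each part.

For the first part, use (4.2), Lemma 1 and a $\chi^2_N$ bound. With probability $1-O(1/n)$, they give $\mathbb P_N(\tilde z_j-b_j^\top U)^2\le(11s\sigma_j)^2$ for all $j$. Condition on the data and apply the bounded difference inequality to the signs. With probability at least $1-1/n$, for all $j$,

$$\big\|\mathbb P_N[e\,(K_{\tilde z_j}-K_{b_j^\top U})]\big\|_K\le11s\sigma_j\frac{1+\sqrt{2\log(dn)}}{\sqrt N}\le\frac{\lambda_1\sigma_j}4 .$$

So the first part contributes at most $\lambda_1\Omega_1(\Delta)/4$.

By (4.5), the second part contributes $\int\Theta_\Delta\zeta$, where

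$$\zeta(\nu)=\mathbb P_N\big[e\exp(i\nu^\top U+|U|^2/4)\,1_{|U|^2\le2\ell}\big].$$

The summands are bounded by $\sqrt n$. Their second absolute moment is $\ell^{s/2}/\Gamma(s/2+1)\le V$. Also, $\zeta$ is $\sqrt{2\ell n}$-Lipschitz. Apply Bernstein's inequality on an $n^{-2}$-net of $\{|\nu|\le n^2\}$ with at most $(3n^4)^s$ points. With probability at least $1-1/n$,

$$\sup_{|\nu|\le n^2}|\zeta(\nu)|\le C\sqrt{\frac{Vs\ell}N}+\frac{C\sqrt n\,s\ell}N+\frac1n\le\frac{\lambda_2}2 .$$

By (2.2), $\int|\nu||\Theta_\Delta|\le2R(2+\sqrt s)$. Since $|\zeta|\le\sqrt n$, the frequencies $|\nu|>n^2$ contribute at most $CR/n$. So the second part contributes at most $\lambda_2\Omega_2(\Delta)/2+CR/n$.

The third part contributes at most $2R\,\mathbb P_N1_{|U|^2>2\ell}$, whose mean is at most $2RV/n$. On the exceptional events, the whole Rademacher average is at most $2R$. This proves (4.7).

*Concentration of the spectrum.* Put $m=n^{1/(2h+1)}$. Let $\mathcal T$ be the set of points within distance $\sqrt\ell$ of

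$$\{0\}\cup\{\omega b_j:\ j\in S,\ |\omega|\le m\}.$$

Each segment has length at most $4m$, and its neighborhood is a cylinder with two half-balls. By (4.6), $\mathrm{vol}(\mathcal T)\le5sm\,\pi^{s/2}V$. Hence (4.5) gives, for every additive $\Delta$,

$$\int_{\mathcal T}|\Theta_\Delta|\le\sqrt{5smV}\,\|\bar\Delta(U)\|_2. \tag{4.9}$$

The density $\kappa$ has mass at most $V/n$ outside the ball of radius $\sqrt\ell$. With (2.2), this gives

$$\int_{\mathcal T^c}|\Theta_{f^*}|\le Rm^{1/2-h}+RV/n. \tag{4.10}$$

*The basic inequality.* Now let $\Delta=\hat g-f^*$ and $\mathcal E=\mathcal E(\tilde{\hat g})$, and let $\iota$ be the optimization error. The triangle inequality gives

$$\tfrac12\Omega_1(\Delta)+\Omega_1(f^*)-\Omega_1(\hat g)\le2\Omega_1(f^*)-\tfrac12\Omega_1(\Delta),$$

$$\Omega_2(\Delta)+\Omega_2(f^*)-\Omega_2(\hat g)\le2\int_{\mathcal T}|\Theta_\Delta|+2\int_{\mathcal T^c}|\Theta_{f^*}|.$$

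Compare the objective (3.2) at $\hat g$ and at $f^*$. Use (4.1), (4.9), (4.10) and the identity $m^{1/2-h}n^{-1/2}=m/n$. This yields

$$\mathcal E+\tfrac12\lambda_1\Omega_1(\Delta)\le W+\iota+2\lambda_1\Omega_1(f^*)+a\|\bar\Delta(U)\|_2+CR^2\lambda_1^2,$$

where $a=2\lambda_2\sqrt{5smV}\le5\ell^{7/2}\gamma_n$. By (4.1) and (4.2),

$$\|\bar\Delta(U)\|_2\le C\sqrt{R\mathcal E}+R\eta+5s\,\Omega_1(\Delta).$$

For large $n$ we have $5sa\le\lambda_1/2$, so the term in $\Omega_1(\Delta)$ is absorbed on the left. Also, $Ca\sqrt{R\mathcal E}\le\mathcal E/2+C^2Ra^2/2$. Take expectations and use (4.7) and $\Omega_1(f^*)\le R\max_{j\in S}\sigma_j$. □

### 4.2. Accuracy of the Coordinates

PROPOSITION 2. *Under Assumptions 1–4, apply Steps 1–2 with $J=J^*$ to a fixed $g\in\mathcal F$. Then*

$$\mathbb E\max_{j\in S}\sigma_j\le CR\delta^{-2}\big(\|g(z)-f^*(z)\|_2+R\eta\big).$$

PROOF. We first bound the error in the smoothed gradient. Write $z=\Sigma^{1/2}\xi$, and let $\xi'$ be an independent copy of the standard Gaussian vector $\xi$. For $\Delta=g-f^*$, Gaussian integration by parts gives

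$$\Sigma^{1/2}D\Delta(z)=\beta^{-1}\,\mathbb E_{\xi'}\Big[\xi'\,\Delta\big(\sqrt{1-\beta^2}\,z+\beta\Sigma^{1/2}\xi'\big)\Big].$$

The coordinates of $\xi'$ are orthonormal, and the argument of $\Delta$ has the law of $z$. Bessel's inequality therefore gives

$$\mathbb E|D\Delta(z)|_\Sigma^2\le\beta^{-2}\|\Delta(z)\|_2^2. \tag{4.11}$$

Integration by parts in one dimension also shows that $T_\beta g_j'$ is $\beta^{-1}\|g_j\|_K$-Lipschitz.

Let $Y^*$ have columns $N^{-1/2}Df^*(z_i)$, formed from the block of Step 1. Put $v=Dg(\tilde z)-Df^*(z)$, so that $|v|_1\le2R$. The two blocks are independent, so $\mathbb E\|A(Y-Y^*)\|_F^2=\mathbb E(v^\top\tilde z')^2$ for an independent copy $\tilde z'$ of $\tilde z$. Lemma 1, (4.11) and the Lipschitz bound give

$$\big(\mathbb E\|A(Y-Y^*)\|_F^2\big)^{1/2}\le(\mathbb E|v|_\Sigma^2)^{1/2}+R\eta\le\beta^{-1}\big(\|\Delta(z)\|_2+R\eta\big). \tag{4.12}$$

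Next we check that smoothing preserves Assumption 4. The operator $T_\beta$ multiplies the $i$th Hermite coefficient by $(1-\beta^2)^{i/2}$. Thus, under the standard normal law, $\|T_\beta\psi-\psi\|_2\le\beta\|\psi'\|_2$. For $\psi=(f_j^*)'$, the right side is at most $\beta\|f_j^*\|_K$.

Put $I=S\setminus J^*$. Since $\beta R=\delta/2$, the vector $(Df^*(z))_I$ has a second moment matrix with smallest eigenvalue at least $\delta^2/4$. Its norm is at most $R$. By (F2) and $R^2/\delta^2\le1/\lambda_1\le\sqrt n$, with probability at least $1-1/n$,

$$\lambda_{\min}(Y_I^*Y_I^{*\top})\ge\delta^2/8, \tag{4.13}$$

where $Y_I^*$ consists of the rows indexed by $I$.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $Q$. Some admissible range in Step 2 contains all $a_j$ with $j\in S$, and hence all columns of $AY^*$. By optimality, $\|\Pi AY\|_F\le\|A(Y-Y^*)\|_F$. Since $\Pi a_j=0$ for $j\in J^*$, on the event (4.13) we have

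$$\frac{\delta^2}8\sum_{j\in S}|\Pi a_j|^2\le\|\Pi AY^*\|_F^2\le4\|A(Y-Y^*)\|_F^2 .$$

This step uses neither an eigenvalue gap nor a lower bound on $\Sigma$. Outside the event (4.13), $|\Pi a_j|\le\sqrt{2\ell}$. The proposition now follows from (4.12). □

### 4.3. Proof of the Fast Oracle Inequality

**Proof of Theorem 1.** Consider the run with $J=J^*$, and let $u_r$ be its expected excess risk after $r$ rounds. Lemma 2, Propositions 1–2, (4.1) and Jensen's inequality give

$$u_{r+1}\le CR^2\delta^{-2}\lambda_1\big(\sqrt{Ru_r}+R\eta\big)+CR^2\lambda_1^2+4R/n .$$

Set $w=C'R^5\delta^{-4}\lambda_1^2$ with $C'$ large enough. Then $u_{r+1}\le\frac12\sqrt{wu_r}+\frac12w$. So $v_r=\max(u_r/w,1)$ satisfies $v_{r+1}\le\sqrt{v_r}$. Since $v_0\le n$, we obtain $u_{r_*}\le n^{2^{-r_*}}w\le ew$.

The final step compares at most $(d+1)^k$ predictors. For each of them, $\rho_\tau(y-q)-\rho_\tau(\epsilon)$ is bounded by $2R$ and has variance at most $CR\,\mathcal E(q)$, by (2.3). Apply Bernstein's inequality with a union bound. With probability at least $1-1/n$, each empirical excess loss is within $\mathcal E(q)/2+CR(k+1)\log(dn)/N$ of its mean. Consequently,

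$$\mathbb E\,\mathcal E(\hat q)\le3u_{r_*}+CR(k+1)\log(dn)/N\le Cw .$$

This is the asserted bound, and the $L^2$ bound follows from (2.3).

It remains to solve (3.2) in polynomial time. Note that $R\le n$ in the present regime. Restrict each $\check g_j$ to be constant on the cells of a symmetric grid of mesh $\alpha$, and zero outside $[-1/\alpha,1/\alpha]$.

Given $g\in\mathcal F$, average each $\check g_j$ over the cells, truncate it and multiply it by $e^{-h\alpha}$. No component norm increases. By (2.2), this operation moves spectral mass by at most $\alpha$ and removes $O(hR\alpha)$ of it. Recall that $|\tilde z_j|,|b_j|\le\sqrt{2\ell}$, and note that $\|\kappa(\cdot-v)-\kappa\|_{L^1}\le2|v|$. The objective therefore increases by $O(hR\alpha\sqrt\ell)$. An inverse polynomial $\alpha$ makes this at most $1/(2n)$.

We are left with a convex program in $O(d/\alpha^2)$ variables, over a group-$\ell_1$ ball. The loss and $\Omega_1$ have explicit subgradients of polynomial norm. Let $\chi=\overline{\Theta_g}/|\Theta_g|$, with $\chi=0$ where $\Theta_g=0$. Each value of $\Theta_g$ is a finite sum of one-dimensional Gaussian integrals. A subgradient of $\Omega_2$ at $g$ is the functional

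$$\mu_0+\sum_j\psi_j\ \longmapsto\ \mathrm{Re}\,\mathbb E_{\xi\sim\kappa}\Big[\mu_0\chi(\xi)+\sum_j\int\check\psi_j(\omega)\,\chi(\xi+\omega b_j)\,d\omega\Big].$$

Drawing $\xi$ and one uniform point in each cell gives an unbiased estimate of it with polynomial norm. The projected stochastic subgradient method [18] then reaches expected error $1/(2n)$ in polynomially many steps. The other steps need only sorting, one-dimensional quadrature and linear algebra. □

### 4.4. Proofs of the Remaining Results

**Proof of Theorem 2.** The derivatives $f_j'$ are bounded and continuous, so $\delta(\Lambda)$ is continuous in $\Lambda$. Both sets of matrices in the theorem are compact. It therefore suffices to decide when $\sum_jv_jf_j'(z_j)=0$ almost surely.

Group together indices whose correlation is $\pm1$. In group $c$, write $z_j=e_j\zeta_c$ and put $\psi_c(t)=\sum_{j\in c}v_jf_j'(e_jt)$. The correlation matrix $\Lambda_0$ of the $\zeta_c$ has off-diagonal entries in $(-1,1)$. Let $p_i$ be the vector of $i$th normalized Hermite coefficients of the $\psi_c$. Mehler's formula gives

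$$0=\mathbb E\Big(\sum_c\psi_c(\zeta_c)\Big)^2=\sum_{i\ge0}p_i^\top\Lambda_0^{\circ i}p_i,$$

where $\Lambda_0^{\circ i}$ is the entrywise power. Each term is nonnegative, and $\Lambda_0^{\circ i}$ tends to the identity. So $p_i=0$ for large $i$, and each $\psi_c$ is a polynomial. This is a classical property of ridge functions; compare [8]. Since $\psi_c\in L^2(\mathbb R)$, it vanishes.

If the family is independent, this forces $v=0$. If every group is a singleton, it also forces $v=0$, because no $f_j$ is constant. This proves (b) and the sufficiency in (a).

Conversely, differentiate a linear relation among $1,f_1(e_1t),\dots,f_s(e_st)$. The result shows that $\delta(\Lambda)=0$ for the design $z_j=e_j\zeta$. □

**Proof of Corollary 1.** Take a smooth $\chi$ equal to one on $[-3,3]$ and supported in $[-4,4]$. Replace $f_j(t)$ by $f_j(t)\chi(t/\sqrt\ell)$. The new components have norms $O(\ell^{1/4})$ in $\mathcal H$, and their derivatives converge to $f_j'$ in Gaussian $L^2$. By Theorem 2, for large $n$ they satisfy Assumptions 3–4 with $R=\ell$ and $\delta=1/\ell$, uniformly over the stated designs.

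Couple the original and modified models by using the same $(x_i,\epsilon_i)$. Their samples agree with probability at least $1-sn^{-3}$, and their quantile functions are at squared $L^2$ distance $O(n^{-4})$. Moreover, $|\hat q|\le\ell$. The $L^2$ bound now follows from Theorem 1 and $(2e/s)^s\le e^2$. The excess risk bound follows from (2.3). □

**Proof of Theorem 3.** Index $w$ and $\theta$ by $j=2,\dots,d$, and put $\alpha=n^{-1/4}/\ell$. For each observation $(w,y')$, draw independent standard normals $z_1$ and $\xi$, and set

$$z_j=\sqrt{1-\alpha^2}\,z_1+\alpha w_j,\qquad y=2\phi(z_1)+\phi'(z_1)\,y'+\sqrt{1-\phi'(z_1)^2}\;\xi .$$

Given $z$, the response is normal with variance one and mean $f_0(z)=2\phi(z_1)+\phi'(z_1)\theta^\top w$. The function

$$f^*(z)=2\phi(z_1)+\sum_{j\ge2}\frac{\theta_j}\alpha\{\phi(z_j)-\phi(z_1)\}$$

defines a model in $\mathcal C_k(\phi)$.

We have $|\phi(z_j)-\phi(z_1+\alpha w_j)|\le\alpha^2|z_1|$, and $\mathbb E\phi''(z_1+t)^2\le1$ for every $t$. Taylor's formula with integral remainder therefore gives $\|f^*-f_0\|_2\le C\alpha^2$. The Kullback–Leibler divergence between the simulated sample and a sample from $f^*$ is at most $Cn\alpha^4=o(1)$. So, on the simulated sample, $\|\hat q-f^*\|_2^2\le t_n$ with probability at least $0.9-o(1)$.

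Clip $\hat q$ to $[-4,4]$, which does not increase its error, and define

$$\hat p(w)=\frac{\mathbb E_{z_1}\big[\phi'(z_1)\{\hat q(z)-2\phi(z_1)\}\big]}{\mathbb E\phi'(z_1)^2}.$$

With $f_0$ in place of $\hat q$, this expression equals $\theta^\top w$. By the Cauchy–Schwarz inequality,

$$\|\hat p(w)-\theta^\top w\|_2^2\le C_\phi\|\hat q-f_0\|_2^2\le C_\phi(t_n+1/n).$$

Finally, replace $\mathbb E_{z_1}$ by an average over $n$ independent draws. This adds an error whose expected squared norm is at most $C_\phi/n$. Markov's inequality completes the proof. □
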